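# How Far Beyond Disagreement? Sharp Thresholds and Exact Exponents for Agnostic Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the reduction of Zhang and Chaudhuri from agnostic active learning to confidence-rated prediction can be improved. Their label complexity bound is governed by the probability of abstaining on a ball of radius $r$ with error guarantee $sr$, where $s\le 1/256$. Raising $s$ lowers this probability. How high can $s$ go, and how much is gained?

We answer both questions for learners with error $\alpha\cdot\mathrm{OPT}+\epsilon$ and classes of VC dimension $d$. For $s<1-1/\alpha$, the label complexity is at most $d$ times the normalized abstention probability of the worst ball, up to logarithms. For $1-1/\alpha<s<\alpha/(1+\alpha)$, the factor $d$ becomes $2^{\Theta(d)}$. For larger $s$, the same quantity is a *lower* bound for every learner, class and marginal. For any $s$, it is at most the optimal label complexity raised to the power $1+d\lfloor \ln(1/s)/\ln(1+1/\alpha)\rfloor$, up to constants. An explicit class attains this exponent whenever the quotient is not an integer. We also obtain the exact exponent relating the label complexities of two approximation factors.

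## 1 Introduction

This paper is about the number of labels needed for *agnostic active learning* of a given hypothesis class under a given unlabelled distribution. The labels are arbitrary. The learner chooses which ones to see, and must compete with the best classifier in the class.

Zhang and Chaudhuri [ZC14] gave a general method for this problem, based on a *confidence-rated predictor*. Such a predictor may abstain, and it guarantees that its predictions conflict with each candidate hypothesis on mass at most $\eta$. Labels are requested where it abstains. Taking $\eta=0$ recovers disagreement-based learning. Their bound for a candidate set of radius $r$ allows $\eta$ to be as large as $r/256$.

Their analysis does not say whether this abstention probability reflects the difficulty of the problem or only the design of the algorithm. The standard lower bounds [BDL09, RR11, HY15] do not decide the matter, because they choose the unlabelled distribution adversarially. Nor is it clear whether the ratio $\eta/r$ matters beyond constant factors.

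We show that this ratio corresponds exactly to an approximation factor. In fixed VC dimension, the abstention probability at $\eta/r=\alpha/(1+\alpha)$ determines the cost of $\alpha$-approximate learning. Every larger ratio gives a lower bound on the label complexity, and every smaller ratio gives an upper bound up to logarithms. If the upper bound must be polynomial in the dimension, the threshold moves to $1-1/\alpha$.

We then determine how much is lost by using a smaller ratio. The loss is polynomial, and we find its exponent by matching a recursive predictor with a class built from polynomial curves. For example, compared with the optimal 2-approximate learner, the quantity in [ZC14] has worst-case exponent exactly $13d+1$. When the target excess error is far below the noise rate, the gap can be superpolynomial, even for $d=1$. The same construction shows that an arbitrarily small improvement in the approximation factor can raise the optimal label complexity to the power $d+1$.

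## 2 Algorithms

### 2.1 The Setting

Fix a distribution $\mu$ on $\mathcal X$ and a class $\mathcal H$ of VC dimension $d\ge1$. We take $\mathcal H$ countable to avoid measurability issues. A *classifier* is any measurable $f:\mathcal X\to\{-1,1\}$. Write
$$\Delta(f,g)=\{x:f(x)\ne g(x)\},\qquad \rho(f,g)=\mu(\Delta(f,g)),\qquad B(f,r)=\{h\in\mathcal H:\rho(h,f)\le r\}.$$
The classifier $[g,f]_Z$ equals $g$ on $Z$ and $f$ elsewhere. For a labelled distribution $D$ with marginal $\mu$, let $\mathrm{err}(f)=\mathbb P_D(f(x)\ne y)$ and $\nu^*=\inf_{h\in\mathcal H}\mathrm{err}(h)$.

A learner knows $\mathcal H$ and $\mu$. It queries points adaptively, receives independent labels from $D_{Y|X}$, and returns a classifier. It is *proper* if its output lies in $\mathcal H$.

**Definition 1.** An *$(\alpha,\epsilon)$-learner* returns, for every $D$ with marginal $\mu$, a classifier of error at most $\alpha\nu^*+\epsilon$ with probability at least $1/2$. The optimal label complexity $\Lambda_\alpha(\epsilon)$ is the least $m\ge1$ such that some $(\alpha,\epsilon)$-learner always makes at most $m$ queries.

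A confidence-rated predictor $P$ assigns to each $x$ a distribution on $\{-1,0,1\}$, where $0$ means abstention. Following [ZC14], let $\Phi(V,\eta)$ be the infimum of $\mathbb P(P(x)=0)$ subject to $\mathbb P(P(x)=-h(x))\le\eta$ for all $h\in V$. Let $\phi(r,\eta)=\Phi(B(h^*,r),\eta)$, where $h^*$ is a risk minimizer. Theorem 4 of [ZC14] achieves excess error $\epsilon$ with $\tilde O(d\,T(D,\epsilon))$ labels, where
$$T(D,\epsilon)=\max_k\ \frac{\phi(2\nu^*+\epsilon_k,\ \epsilon_k/256)}{\epsilon_k}\Big(1+\frac{\nu^*}{\epsilon_k}\Big)\tag{1}$$
and $\epsilon_k$ ranges over $2\epsilon,4\epsilon,\dots,2^{\lceil\log_2(1/\epsilon)\rceil}\epsilon$.

Since $\Lambda_\alpha$ is a worst case over labels, we take the worst case over centres.

**Definition 2.** For $s\in(0,1)$, the *abstention coefficient* is
$$\psi_s(\epsilon)=\max\Big\{1,\ \sup_f\ \sup_{r\ge\epsilon}\frac{\Phi(B(f,r),sr)}{r}\Big\},$$
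where $f$ ranges over all classifiers.

This coefficient is nonincreasing in $s$ and $\epsilon$, and is at most $\max(1,1/\epsilon)$.

Call a set $A$ an *$(f,r,\eta)$-region* if $\mu(\Delta(h,f)\setminus A)\le\eta$ for all $h\in B(f,r)$. Abstaining on $A$ and predicting $f$ elsewhere shows that $\Phi(B(f,r),\eta)\le\mu(A)$. Little is lost by using only predictors of this form.

**Lemma 1.** *For $s,\lambda\in(0,1)$, $r\ge\epsilon$ and any $f$, there is an $(f,r,(s+\lambda)r)$-region of mass at most $3\psi_s(\epsilon)r/\lambda$.*

We write $\beta=\alpha/(1+\alpha)$ and, for $\epsilon\in(0,1)$, $L=\lceil\log_2(2/\epsilon)\rceil$. The positive constants $C,c$ depend only on the parameters $\alpha,\alpha',s$ in the statement at hand. All proofs are in the appendix.

### 2.2 Main Algorithm

Our learner repeatedly tries to halve the error of its current classifier. The first failed attempt already yields a good approximation. To choose among candidates, it uses a knockout tournament.

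**Lemma 2.** *Let $\lambda\in(0,1]$ and $\delta\le1/2$. Given a finite list $G$ of classifiers, a procedure* Select *uses $O(|G|\lambda^{-2}\ln(1/\delta))$ labels and, with probability $1-\delta$, returns a member of $G$ with error at most $(1+\lambda)\min_{g\in G}\mathrm{err}(g)$.*

> **Algorithm 1: Outline**
>
> **Inputs:** ratio $s$, accuracy $\epsilon$, and a step $\lambda$ such that $1/\lambda\ge3$ is an integer.
>
> 1. Let $f_0$ be any classifier.
> 2. For $k=0,\dots,L-1$, run Algorithm 2 on $(f_k,2^{-k})$, and apply Select to its output to get $f_{k+1}$.
> 3. Return Select$(f_0,\dots,f_L)$.

Algorithm 2 collects the errors of the current classifier in a small set $Z$. It searches for further errors only where the predictors abstain.

> **Algorithm 2: Refining a Classifier**
>
> **Inputs:** classifier $f$ and scale $R$.
>
> Set $V=B(f,2R)$ and $Z=\emptyset$. If $V\ne\emptyset$, repeat the following at most $1/\lambda$ times.
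>
> 1. Build a list $F$ of centres and a list $G$ of candidates, as described below. All of them equal $f$ outside $Z$.
> 2. Let $A$ be the union of the regions of Lemma 1, over all centres in $F$ and all radii in $\{\lambda R,2\lambda R,\dots,4R\}$.
> 3. Query a sample from $\mu$ conditioned on $A$. For every $h\in V$, form the empirical estimate $\hat u(h)$ of
> $$u(h)=\mathbb P_D\big(x\in(\Delta(h,f)\cap A)\setminus Z,\ y\ne f(x)\big).$$
> 4. If some $h$ has $\hat u(h)>2\lambda R$, add $\Delta(h,f)$ to $Z$ for one such $h$. Otherwise return $G$.
>
> If nothing has been returned, return $\{f\}$.

**Which Centres to Use?** There are two modes, one for each threshold. Let $e_Z(g)=\mathbb P_D(x\in Z,\ g(x)\ne y)$.

In *cover mode*, choose a smallest subset of $V$ such that every member of $V$ disagrees with some chosen hypothesis on at most $\lambda R$ mass of $Z$. Both $F$ and $G$ consist of the classifiers $[h,f]_Z$ for the chosen $h$.

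In *regression mode*, query a sample from $Z$ to estimate every $e_Z(h)$, $h\in V$, to within $\lambda R$.

- Set $G=\{[\hat h,f]_Z\}$, where $\hat h$ minimizes the estimate.
- Choose $\hat p:Z\to[0,1]$ such that all estimates would be accurate to within $\lambda R$ if $\mathbb P(y=1\mid x)$ were $\hat p(x)$. If there is no such function, choose $\hat p$ arbitrarily.
- For $i=1,\dots,\lambda^{-2}$, put in $F$ the classifier that equals $f$ outside $Z$ and is positive at $x\in Z$ exactly when $\hat p(x)>(i-\frac12)\lambda^2$.

Sampling from a set of mass zero is skipped, and the corresponding estimates are zero.

**How Many Labels to Query?** In regression mode, set $\alpha_0=1/(1-s)$ and $N=\lambda^{-2}$. In cover mode, assume $s\ge1/2$ and set $\alpha_0=s/(1-s)$ and $N=(60/\lambda^2)^d$. In both modes, let $W=48N\psi_s(\lambda R)/\lambda^3$.

**Lemma 3.** *For $\delta\le1/2$, Algorithm 2 can be run with $O(\lambda^{-1}W(d\ln W+\ln(1/\delta)))$ labels, and it returns at most $N$ classifiers. Suppose $\mathrm{err}(f)\le R$ and some $h^*\in\mathcal H$ has error $\nu\le R$. Then, with probability $1-\delta$, some returned classifier has error at most $\alpha_0\nu+15\lambda R/(1-s)$.*

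### 2.3 Confidence-Rated Predictors from Active Learners

We next reverse the reduction. Run a learner on the labels of a centre $f$, and abstain where its queries are dense. Suppose some nearby hypothesis differed from $f$ too much elsewhere. Then an adversary could move those labels to that hypothesis, and the learner would not notice.

**Lemma 4.** *Suppose a learner makes at most $m\ge1$ queries and, whenever $\nu^*\le\nu$, has error at most $\eta$ with probability at least $1/2$. Let $r=\nu+\eta>0$. Then every classifier $f$ has an $(f,r,\eta)$-region of mass at most $8mr$.*

To reach smaller error guarantees, we split a ball according to the behaviour of its members on the abstention region, and recurse on the pieces.

**Lemma 5.** *Let $s,\lambda>0$ satisfy $\sigma:=s+2\lambda<1$. For every integer $t\ge0$,*
$$\psi_{\sigma^{t+1}}(\epsilon)\le\big(90\lambda^{-2}\,\psi_s(\sigma^t\epsilon)\big)^{1+dt}.$$

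## 3 Performance Guarantees and Lower Bounds

Our lower bound applies to each class and marginal individually, and it allows improper learners.

**Theorem 1 (Lower Bound).** *For every $\mathcal H$ and $\mu$, every $\alpha\ge1$ and every $s\in(\beta,1)$,*
$$\Lambda_\alpha\big((s-\beta)\epsilon\big)\ \ge\ \psi_s(\epsilon)/8.$$

Algorithm 1 reverses this inequality as soon as $s<\beta$.

**Theorem 2 (Label Complexity).** *Let $\alpha>1$ and $s\in(0,\beta)$. There are constants $C,c$ such that the following hold for every $\mathcal H$ and $\mu$, with $\psi=\psi_s(c\epsilon)$.*

1. *$\Lambda_\alpha(\epsilon)\le C^d\,\psi L\ln(\psi L)$.*
2. *If $s<1-1/\alpha$, then $\Lambda_\alpha(\epsilon)\le C\,d\,\psi L\ln(\psi L)$.*

Between the two thresholds, exponential dependence on $d$ is unavoidable.

**Theorem 3.** *Let $\alpha\ge1$ and $s\in(1-1/\alpha,1)$. For every $d$, there are a class of VC dimension $d$ and a marginal such that $\psi_s(\epsilon)\le C$ for all $\epsilon>0$, while $\Lambda_\alpha(c2^{-d})\ge2^{d-1}-1$.*

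**Comparison.** Excess error $\epsilon$ at noise rate $\nu$ corresponds to $\alpha=1+\epsilon/\nu$. The two thresholds then become $\epsilon/(\nu+\epsilon)$ and $(\nu+\epsilon)/(2\nu+\epsilon)$. The smallest ratio in (1) has the order of the first threshold. Theorem 3 shows that this order cannot be improved in any bound that is polynomial in $d$ and the abstention coefficient. In fixed dimension, however, the ratio $1/2$ suffices for every constant $\epsilon/\nu$.

In the notation of [ZC14], Lemma 4 says that every learner with excess error $\epsilon$ at noise rates up to $\nu$ needs at least
$$\frac{\phi(2\nu+\epsilon,\ \nu+\epsilon)}{8(2\nu+\epsilon)}-1$$
labels, whichever hypothesis is used as the centre.

Theorem 2 is not a pointwise improvement of (1). It uses the worst centre, and its learner is improper and knows $\mu$. We have also not optimized its dependence on $\alpha-1$.

### 3.1 Exact Exponents

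We now determine how far the abstention probability at a given ratio can exceed the optimal label complexity.

**Theorem 4.** *Let $\alpha>1$ and $s\in(0,1)$. Set $\tau=\ln(1/s)/\ln(1+1/\alpha)$ and $t=\lfloor\tau\rfloor$.*

1. *For every $\mathcal H$ and $\mu$, we have $\psi_s(\epsilon)\le\big(C\Lambda_\alpha(c\epsilon)\big)^{1+dt}$.*
2. *Suppose $\tau$ is not an integer. For every $d$ and every sufficiently large power of two $q$, there are a class of VC dimension $d$, a marginal, a target $h^*\in\mathcal H$ and a radius $r\ge q^{-1-dt}$ such that*
$$\phi(r,sr)/r\ \ge\ c\,q^{1+dt},$$
*while a proper $(\alpha,0)$-learner uses at most $Cdq\ln q$ labels.*

The next theorem concerns only optimal learners. It gives the price of improving an approximation factor.

**Theorem 5.** *Let $1<\alpha'<\alpha$. Set $\tau=\ln(1+1/\alpha')/\ln(1+1/\alpha)$ and $t=\lfloor\tau\rfloor\ge1$.*

1. *For every $\mathcal H$ and $\mu$, we have $\Lambda_{\alpha'}(\epsilon)\le C^dL^2\,\Lambda_\alpha(c\epsilon)^{1+dt}$.*
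2. *Suppose $\tau$ is not an integer. For every $d$ and every sufficiently large power of two $q$, some class of VC dimension $d$ and some marginal satisfy*
$$\Lambda_\alpha(0)\le Cdq\ln q\qquad\text{and}\qquad\Lambda_{\alpha'}(cq^{-1-dt})\ge c\,q^{1+dt}.$$

**Comparison.** At the ratio $s=1/256$ of [ZC14], the exponent in Theorem 4 is $13d+1$ for $\alpha=2$ and $8d+1$ for $\alpha=1.1$.

Price and Zhou [PZ23] compete with the optimal learner after changing the noise rate and accuracy by constant factors. Theorem 5 shows that changing their ratio can change the optimum polynomially. Improving the approximation factor from $100$ to $2$ has exponent $40d+1$, and improving it from $2.001$ to $2$ still has exponent $d+1$.

The threshold $\beta$ in Theorem 2 is therefore sharp as well. Given $s>\beta$, apply Theorem 5(2) to $\alpha$ and a slightly larger factor. Theorem 1, used with the larger factor, gives $\psi_s=O(dq\ln q)$ at all scales. Yet $\Lambda_\alpha(cq^{-1-d})=\Omega(q^{1+d})$.

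### 3.2 Case Study: Trees of Polynomial Curves

One construction gives the examples in Theorems 4 and 5. Fix integers $d\ge1$ and $t\ge0$, a decay rate $\omega\in[1/2,1)$, and a power of two $q\ge2d$. Define weights
$$w_j=(1-\omega)\omega^jr\quad(0\le j<t),\qquad w_t=\omega^tr,$$
so that $\sum_{i\ge j}w_i=\omega^jr$. The value of $r$ is fixed below.

- A *node* is a sequence of at most $t+1$ polynomials over $\mathbb F_q$, each of degree less than $d$.
- Each node $v$ of length $j\le t$ owns a separate *plane* $X_v$. This is a copy of $\mathbb F_q^2$ with total mass $qw_j$, spread uniformly.
- The child $u=(v,P)$ owns the *curve* $S_u=\{(a,P(a)):a\in\mathbb F_q\}\subseteq X_v$, which has mass $w_j$.
- The hypothesis $h_v$ is positive exactly on the curves of the nonempty prefixes of $v$.

The domain is the union of the planes, and $\mathcal H$ consists of all the $h_v$. Choose $r$ so that the total mass $\sum_jq^{1+dj}w_j$ equals one. Then $q^{-1-dt}\le r\le1/q$. The root hypothesis $h_\emptyset$ is identically $-1$, and $\mathcal H=B(h_\emptyset,r)$.

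A predictor with a small error guarantee must abstain across the whole last level. A learner only needs to descend along curves on which it sees positive labels.

**Lemma 6.** *This class has VC dimension $d$ and the following properties.*

1. *For all $\eta\ge0$, we have $\Phi(\mathcal H,\eta)\ge q^{1+dt}(\omega^tr-\eta)$.*
2. *Let $0<\gamma\le1/12$ and $n=\lfloor4/(\gamma^2(1-\omega)\omega^t)\rfloor$. If $q\ge2dn/\gamma$, there is a proper $\big((1+10\gamma)\frac{\omega}{1-\omega},\,0\big)$-learner that uses $O(n^3dq\ln q)$ labels.*

Letting the depth grow gives the worst-case gap for the full agnostic bound (1).

**Theorem 6.** *For every $\mathcal H$, $D$ and $\epsilon\in(0,1)$,*
$$T(D,\epsilon)\le\big(2\Lambda_2(\epsilon/3840)\big)^{O(d\log(2+\nu^*/\epsilon))}.$$
*Conversely, for every $d$ there are arbitrarily large $M$, each with a class of VC dimension $d$, a distribution $D$ and an $\epsilon$, such that $\log(\nu^*(D)/\epsilon)=\Theta(\log M)$ and*
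$$T(D,\epsilon)\ge M^{(d/45)\log_2M}.$$
*For this class and marginal, a proper $(2,0)$-learner uses at most $M$ labels and has excess error at most $\epsilon$ at all noise rates up to $\nu^*(D)$.*

A polynomial loss also occurs in the algorithm of [ZC14] itself, and changing its predictor does not help.

**Proposition 1.** *Take $t=1$, $\omega=1/2$ and $q\ge16$, and let every label be $-1$. Let $\epsilon=2^{-i}r/3$ for an integer $i\ge0$. With any confidence-rated predictor, the non-realizable version of Algorithm 1 of [ZC14] makes at least $9q^{d+1}$ queries with probability $1-\delta$.*

On this class, Lemma 6 achieves any fixed factor $\alpha>1$ properly, with $O(dq\ln q)$ labels, once $q$ is large.

## 4 Related Work

Three lines of work are close to ours. The first refines the bounds of [ZC14]. Hanneke [H16] studies their abstention quantity, relates its worst case over distributions to the star number, and uses it to bound the doubling dimension. Our rounding in Lemma 1 and the single covering step in Lemma 5 parallel arguments there. Hanneke [H25] removes such coefficients from the leading term of the agnostic label complexity. The idea of isolating a small difficult region, which we use in Algorithm 2, comes from that paper. The lower bounds of [BDL09, RR11, HY15] concern specially chosen marginals.

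The second line studies a fixed problem. Dasgupta [D05] gives upper and lower bounds for the realizable case through the splitting index, and [KZJJ21] obtain instance-dependent bounds through experimental design. Running a learner against a fixed labelling is the teaching-dimension argument of [Heg95, H07]. The closest predecessor of Lemma 4 is in [PZ23], where noise hides disagreements from an optimal learner and a useful query distribution is extracted from it. That work gives a competitive algorithm for a large constant approximation factor. It does not identify the thresholds or exponents studied here. Approximation factors for halfspaces are studied in [ABL14, Dan15].

The third line relates selective classification to active learning. The equivalences of [EYW12, GEY19] involve zero-error predictors and particular disagreement-based learners. Our converse applies to all learners, and the value of the error guarantee is essential to it.

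Regression mode uses a minimum-distance estimate in the style of [Y85]. Parities, polynomial graphs and root paths in trees are standard ingredients of VC constructions.

## 5 Conclusion

The ratio of a predictor's error guarantee to the radius of its candidate set determines which approximation factor it supports. This gives two thresholds for the reduction of [ZC14], and the exact exponent lost at a given ratio. We leave open the behaviour exactly at the thresholds and at integer values of $\tau$. We make no claim of computational efficiency.

## A Covering and Concentration Lemmas

Haussler's bound [Hau95] states that, under any probability measure and for $\xi\in(0,1]$, a subset of $\mathcal H$ with pairwise distances greater than $\xi$ has size at most $e(d+1)(2e/\xi)^d$. This is at most $(30/\xi)^d$. Applying it to a maximal packing under $\mu$ conditioned on $A$ gives the following.

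**Lemma 7.** *Suppose $\mu(A)\le a$ and $0<b\le a$. Every $V\subseteq\mathcal H$ has a subset $V'$ of size at most $(30a/b)^d$ such that each $h\in V$ has some $h'\in V'$ with $\mu(\Delta(h,h')\cap A)\le b$.*

We also use the standard additive and relative VC bounds; see [LLS01].

**Lemma 8.** *Consider a family of events of VC dimension at most $d$, and let $\hat{\mathbb P}$ be the empirical measure of an i.i.d. sample. Each statement below holds with probability $1-\delta$, simultaneously for all events $E$ in the family.*

1. *With $O(\xi^{-2}(d+\ln(1/\delta)))$ samples, $|\hat{\mathbb P}(E)-\mathbb P(E)|\le\xi$.*
2. *For $W\ge2$, with $O(W(d\ln W+\ln(1/\delta)))$ samples, $\mathbb P(E)\le2\max(\hat{\mathbb P}(E),1/W)$ and $\hat{\mathbb P}(E)\le2\max(\mathbb P(E),1/W)$.*

## B Proofs from Section 2

**Proof of Lemma 1.** If the ball is empty, take $A=\emptyset$. Otherwise write $\psi=\psi_s(\epsilon)$, and choose a predictor with error guarantee $sr$ and abstention probability at most $\psi r+(1-s)r$. Comparison with any one member of the ball shows that it outputs $-f(x)$ with probability at most $sr+r$.

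Let $w(x)$ be the probability that it does not output $f(x)$. Then $\mathbb Ew\le\psi r+2r\le3\psi r$, so $A=\{w\ge\lambda\}$ has mass at most $3\psi r/\lambda$. Since $\mathbf 1_{A^c}\le1-w+\lambda$, every $h$ in the ball satisfies
$$\mu(\Delta(h,f)\setminus A)\le\mathbb E[(1-w)\mathbf 1_{h\ne f}]+\lambda r\le(s+\lambda)r.\qquad\square$$

**Proof of Lemma 2.** In round $j$, pair the surviving classifiers, with at most one bye, and let $\xi_j=\lambda/(32j^2)$. For each pair, query $\lceil\xi_j^{-2}\ln(2^j/\delta)\rceil$ random points on which the two disagree, and keep the one with fewer mistakes. If their distance is zero, keep either.

Consider the match of the best survivor. By Hoeffding's inequality, with probability $1-\delta2^{-j}$ its winner has conditional error at most $1/2+\xi_j$ on the disagreement set. The least surviving error then grows by a factor of at most $(1+2\xi_j)/(1-2\xi_j)\le1+8\xi_j$. The product of these factors is at most $e^{\lambda/2}\le1+\lambda$.

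Round $j$ has at most $|G|2^{1-j}$ matches. Summing their costs gives the label bound. $\square$

**Proof of Lemma 3.** *Label count.* Each pass adds mass at most $2R$ to $Z$, so $\mu(Z)\le2R/\lambda$ throughout. Hence $|F|,|G|\le N$, by Lemma 7 in cover mode. There are $4/\lambda$ radii, each at most $4R$, so Lemma 1 gives $\mu(A)\le W\lambda R$.

Allow failure probability $\lambda\delta/2$ for each sampling step. In regression mode, use Lemma 8(1) with $\xi=\lambda^2/2$. In Step 3, the events indexed by $h$ have VC dimension at most $d$, and we use Lemma 8(2). This gives the stated label count. With probability $1-\delta$, in every pass, any estimates of $e_Z$ are accurate to within $\lambda R$, and
$$\hat u(h)>2\lambda R\ \Rightarrow\ u(h)>\lambda R,\qquad \hat u(h)\le2\lambda R\ \Rightarrow\ u(h)\le4\lambda R.$$
Assume this event from now on.

*Termination.* We have $h^*\in V$, since $\rho(f,h^*)\le2R$. Each enlargement of $Z$ increases $e_Z(f)$ by more than $\lambda R$. As $\mathrm{err}(f)\le R$, there are fewer than $1/\lambda$ enlargements, so the algorithm returns in Step 4. Consider this last pass.

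*Error outside $Z$.* Put
$$a=\mu\big((\Delta(h^*,f)\cap A)\setminus Z\big),\qquad b=\mu\big(\Delta(h^*,f)\setminus(A\cup Z)\big).$$
On the first of these sets, $f$ has error mass $u(h^*)\le4\lambda R$, and $h^*$ has error mass $a-u(h^*)$. Therefore
$$e_Z(h^*)+a\le\nu+4\lambda R.\tag{2}$$
Moreover, every $g'\in G$ satisfies
$$\mathrm{err}(g')\le\nu+\big(e_Z(g')-e_Z(h^*)\big)-a+b+8\lambda R.\tag{3}$$

Suppose some centre $g\in F$ has $z:=\mu(\Delta(g,h^*)\cap Z)\le2R$. Then $\rho(g,h^*)=z+a+b\le4R$. Use the region for $g$ at the smallest listed radius that is at least this distance. It gives $b\le s(z+a+b+\lambda R)+4\lambda R$. With $\kappa=s/(1-s)$, this implies
$$b\le\kappa(z+a)+5(1+\kappa)\lambda R.\tag{4}$$

*Cover mode.* Some $g\in F=G$ has $z\le\lambda R$, and hence $e_Z(g)-e_Z(h^*)\le\lambda R$. Since $\kappa\ge1$, inequalities (3), (4) and (2) give
$$\mathrm{err}(g)\le\nu+(\kappa-1)a+(14+6\kappa)\lambda R\le\kappa\nu+10(1+\kappa)\lambda R.$$

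*Regression mode.* The true conditional probability is a feasible choice of $\hat p$. Thus the error mass of $h^*$ on $Z$ under the chosen $\hat p$ is at most $e_Z(h^*)+2\lambda R$.

At each $x\in Z$, the fraction of centres that are positive is within $\lambda^2/2$ of $\hat p(x)$. Also $\lambda^2\mu(Z)/2\le\lambda R$. Averaging over the centres therefore gives one with $z\le e_Z(h^*)+3\lambda R\le2R$.

By (2) and (4), $b\le\kappa\nu+(5+12\kappa)\lambda R$. The candidate $g'$ satisfies $e_Z(g')\le e_Z(h^*)+2\lambda R$, so (3) gives
$$\mathrm{err}(g')\le(1+\kappa)\nu+(15+12\kappa)\lambda R.$$

Since $1+\kappa=1/(1-s)$, the claim follows in both modes. $\square$

**Proof of Lemma 4.** Run the learner with every query answered by $f$, and let $g$ be its output. If $G=\Delta(g,f)$ has positive mass, draw one extra point from $\mu$ conditioned on $G$. Let $Q(S)$ be the expected number of queried or extra points that lie in $S$. Then $Q$ is a measure of total mass at most $m+1\le2m$.

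Let $A$ be the positive set in a Hahn decomposition of $Q-\mu/(4r)$. Then $\mu(A)\le4rQ(A)\le8mr$, and
$$Q(S)\le\mu(S)/(4r)\qquad\text{for all }S\subseteq A^c.\tag{5}$$

Suppose that, for some $h\in B(f,r)$, the set $S=\Delta(h,f)\setminus A$ has mass greater than $\eta$. Let $f'$ be $f$ with its values flipped on $S$. Then $\rho(h,f')=\rho(h,f)-\mu(S)<\nu$. On the labels $f'$, the learner therefore has error at most $\eta$ with probability at least $1/2$.

Couple the runs on $f$ and $f'$ by using the same randomness. Whenever the run on $f'$ succeeds, either the run on $f$ queries a point of $S$, or the two runs coincide. In the second case,
$$\mu(G)+\mu(S)-2\mu(G\cap S)=\rho(g,f')\le\eta<\mu(S).$$
Thus $\mu(G\cap S)>\mu(G)/2$, and the extra point lies in $S$ with conditional probability greater than $1/2$.

It follows that $Q(S)>1/4$. This contradicts (5), because $\mu(S)\le r$. $\square$

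**Proof of Lemma 5.** Let $\epsilon_0=\sigma^t\epsilon$, $K=3\psi_s(\epsilon_0)/\lambda$ and $J=(30K/\lambda)^d$. We prove the following by induction on $j$: whenever $\sigma^jr\ge\epsilon_0$, every $f$ has an $(f,r,\sigma^{j+1}r)$-region of mass at most $K(1+J+\dots+J^j)r$.

**Base Case:** For $j=0$, apply Lemma 1.

**Inductive Case:** Lemma 1 gives an $(f,r,(s+\lambda)r)$-region $A_0$ of mass at most $Kr$. By Lemma 7, at most $J$ hypotheses $h_i$ cover $B(f,r)$ on $A_0$ to within $\lambda r$. Let $f_i=[h_i,f]_{A_0}$. Every $h\in B(f,r)$ then lies in some $B(f_i,\sigma r)$.

By induction, there are $(f_i,\sigma r,\sigma^{j+1}r)$-regions $A_i$, each of mass at most $K(1+\dots+J^{j-1})r$. The set $A=A_0\cup\bigcup_iA_i$ has the required mass. Since $f_i=f$ outside $A_0$, we have $\Delta(h,f)\setminus A\subseteq\Delta(h,f_i)\setminus A_i$. This completes the induction.

Taking $j=t$ gives $\psi_{\sigma^{t+1}}(\epsilon)\le2KJ^t\le(30K/\lambda)^{1+dt}$. $\square$

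## C Proofs of the Threshold Theorems

**Proof of Theorem 1.** Let $r\ge\epsilon$, $\nu=(1-s)r$ and $\eta=sr$. Note that $\alpha(1-s)\le\alpha(1-\beta)=\beta$. When $\nu^*\le\nu$, an $(\alpha,(s-\beta)\epsilon)$-learner therefore guarantees error at most $\beta r+(s-\beta)r=\eta$. Apply Lemma 4 and take the supremum over $f$ and $r$. $\square$

**Proof of Theorem 2.** For part 1, use cover mode. We may replace $s$ by $\max(s,1/2)$, since this does not increase $\psi_s$. For part 2, use regression mode. In both cases $1\le\alpha_0<\alpha$.

Put $\zeta=15\lambda/(1-s)$, and choose $\lambda$ small enough that
$$(1+\lambda)^2\alpha_0\le\alpha(1-4\zeta).$$
Allow failure probability $1/(4L+2)$ in each of the $2L+1$ subroutine calls. With probability at least $1/2$, every applicable guarantee holds.

Fix $h^*\in\mathcal H$ with error $\nu\le\nu^*+\epsilon/\alpha$. Let $k\le L$ be the largest index such that $\mathrm{err}(f_j)\le2^{-j}$ for all $j\le k$. There are three cases.

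- If $k=L$, the final output has error at most $(1+\lambda)\epsilon/2\le\epsilon$.
- If $\nu>2^{-k}$, the final output has error at most $(1+\lambda)\nu\le\alpha\nu$.
- Otherwise Lemma 3 applies at step $k$, and $2^{-k}<2\,\mathrm{err}(f_{k+1})$. Hence
$$\mathrm{err}(f_{k+1})\le(1+\lambda)(\alpha_0\nu+\zeta2^{-k})\le(1+\lambda)\alpha_0\nu+4\zeta\,\mathrm{err}(f_{k+1}).$$
The final output then has error at most $(1+\lambda)^2\alpha_0\nu/(1-4\zeta)\le\alpha\nu$.

In every case the error is at most $\alpha\nu^*+\epsilon$.

Every scale used exceeds $\epsilon/2$, so we may take $c=\lambda/2$. Then $W\le C^d\psi$ in cover mode and $W\le C\psi$ in regression mode. Summing the costs in Lemmas 2 and 3 gives both bounds. $\square$

**Proof of Theorem 3.** The assumption on $s$ says that $s/(1-s)>\alpha-1$. Choose $\kappa>\alpha-1$ and $\gamma\in(0,1)$ with $\kappa/(1-\gamma)\le s/(1-s)$. Let $u=1/(2+\kappa2^d)$.

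The domain has two parts. The first is the cube $\mathbb F_2^d$, with total mass $2u$ spread uniformly. The second consists of points $z_a$, $a\in\mathbb F_2^d$, each of mass $\kappa u$. The hypothesis $h_a$ equals $(-1)^{a\cdot x}$ on the cube, and among the other points it is positive only at $z_a$. There are $2^d$ hypotheses and they shatter the unit vectors, so the VC dimension is $d$.

*Learning is hard.* Choose $a$ uniformly at random. Label the cube by fair coins and the other points by $h_a$. Then $\nu^*=u$, and every classifier has error mass $u$ on the cube. If $\epsilon<(1+\kappa-\alpha)u$, a successful output must therefore agree with $h_a$ at every point outside the cube. This condition on $\epsilon$ holds for $\epsilon=c2^{-d}$.

Fix the randomness of the learner and of the cube labels. Consider the run in which every query outside the cube is answered $-1$. It visits at most $m$ of the points $z_a$, and its output is successful for at most one $a$. For every other $a$, the true run is identical and fails. Thus $(m+1)/2^d\ge1/2$.

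*Abstaining is cheap.* Distinct hypotheses are at distance at least $u$. A ball with at most one member needs no abstention, so consider a nonempty ball $B(f,r)$ with $r\ge u/2$. Let $A$ consist of the following three sets.

- The cube.
- The points $z_a$ with $f(z_a)=1$. Their mass is at most $r+\kappa u$, since the ball is nonempty.
- The points $z_a$ for which $h_a$ has correlation greater than $\gamma$ with $f$ on the cube. By Parseval's identity, there are at most $\gamma^{-2}$ of them.

Then $\mu(A)\le Cr$. For $h_a\in B(f,r)$, the set $\Delta(h_a,f)\setminus A$ is either empty or $\{z_a\}$. In the second case, $h_a$ and $f$ disagree on mass at least $(1-\gamma)u$ of the cube. So $r\ge(1-\gamma+\kappa)u$, which gives $\kappa u\le sr$. Hence $A$ is an $(f,r,sr)$-region. $\square$

## D Proofs of the Exponent Theorems

**Proof of Lemma 6.** *VC dimension.* By interpolation, any $d$ points $(a,0)$ of the root plane are shattered.

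Conversely, a shattered set lies on the curves of a single root path. Suppose two of its points lie on different curves. A hypothesis that is positive at the deeper point must contain the shallower curve, so the pair is not shattered. The set therefore lies on one curve. Any $d$ points determine that curve, so no hypothesis is positive on exactly $d$ out of $d+1$ of its points.

*Part 1.* For each of the $q^{dt}$ nodes of length $t$, pair up its $q$ children that are given by constant polynomials. This yields $q^{1+dt}/2$ pairs of hypotheses. Their disagreement sets are disjoint, and each has mass $2\omega^tr$.

Every prediction on such a set conflicts with one member of the pair. The predictor must therefore abstain on mass at least $2\omega^tr-2\eta$ of the set, as in Lemma 17 of [ZC14]. Summing over the pairs proves the claim.

*Part 2: the learner.* Let $p(x)=\mathbb P(y=1\mid x)$, and let $\pi_u$ be the average of $p$ on $S_u$. Start with the list $U_0=\{\emptyset\}$.

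For $j=0,\dots,t$ and each $v\in U_j$, draw $k$ independent uniform values $a\in\mathbb F_q$. For each value, query the whole column $\{a\}\times\mathbb F_q$ of $X_v$. This gives every child $u$ of $v$ an estimate of $\pi_u$ from $k$ independent labels. Let $U_{j+1}$ consist of the children whose estimates are at least $2\gamma$, keeping only $n$ of them if there are more. Finally, apply Select with $\lambda=\gamma$ and $\delta=1/4$ to the hypotheses of all listed nodes.

Since $(1-\omega)\omega^t\le1/(t+1)$, we have $\max(t+1,\gamma^{-2})\le n\le q$. There are therefore at most $q^{d+2}$ estimates. With $k=O(\gamma^{-2}d\ln q)$, all of them are accurate to within $\gamma$ with probability at least $3/4$. The total number of labels is $O(n^3dq\ln q)$.

*Part 2: correctness.* Assume the estimates are accurate. Let $h_v$ be optimal, and put $\kappa=\omega/(1-\omega)\ge1$. We show that some listed hypothesis has error at most $\nu^*(\kappa+3\gamma)/(1-3\gamma)$.

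If $\nu^*\ge r/\gamma$, the root works, since its error is at most $\nu^*+r\le(1+\gamma)\nu^*$. Otherwise $\mathbb Ep=\mathrm{err}(h_\emptyset)\le2r/\gamma$.

In this case, at most $n$ nodes have $\pi_u\ge\gamma$. Indeed, suppose there were $n+1$. Delete from each of their curves its intersections with the other $n$. This removes at most a fraction $nd/q\le\gamma/2$ of each curve. The remainders are disjoint, so
$$\mathbb Ep\ge(n+1)\,\frac\gamma2\,(1-\omega)\omega^tr>\frac{2r}{\gamma},$$
a contradiction. Consequently no list is truncated.

If $v$ is listed, we are done. Otherwise let $u$ be its shortest unlisted prefix. Say $u$ has length $j+1$ and parent $v'$. Then $\pi_u<3\gamma$, so $\nu^*\ge(1-3\gamma)w_j$. The curves of $h_v$ below $u$ have total mass at most $\kappa w_j$. Removing these curves and $S_u$ gives
$$\mathrm{err}(h_{v'})\le\nu^*+(6\gamma-1)w_j+\kappa w_j\le\frac{\kappa+3\gamma}{1-3\gamma}\,\nu^*.$$

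Select loses a further factor of $1+\gamma$. For $\gamma\le1/12$, we have $(1+\gamma)(1+3\gamma)/(1-3\gamma)\le1+10\gamma$, which finishes the proof. $\square$

**Proof of Theorem 4.** (1) We have $\beta^{t+1}<s$. Let $\lambda=(s^{1/(t+1)}-\beta)/3>0$. Apply Lemma 5 with initial ratio $\beta+\lambda$, so that $\sigma^{t+1}=s$, and then apply Theorem 1:
$$\psi_s(\epsilon)\le\big(90\lambda^{-2}\psi_{\beta+\lambda}(s\epsilon)\big)^{1+dt}\le\big(720\lambda^{-2}\Lambda_\alpha(\lambda s\epsilon)\big)^{1+dt}.$$

(2) Since $\tau$ is not an integer, $\beta^t>s$. Choose $\omega\in[1/2,\beta)$ with $\omega^t>s$. Then choose $\gamma\le1/12$ with $(1+10\gamma)\omega/(1-\omega)\le\alpha$. With $h^*=h_\emptyset$, Lemma 6 gives $\phi(r,sr)/r\ge(\omega^t-s)q^{1+dt}$. It also gives the required learner, because $n$ depends only on $\alpha$ and $s$. $\square$

**Proof of Theorem 5.** Let $\beta'=\alpha'/(1+\alpha')$, so that $\beta'=\beta^\tau$.

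(1) Choose $s\in(\beta^{t+1},\beta')$. Theorem 2(1) bounds $\Lambda_{\alpha'}(\epsilon)$ by $C^d\psi L\ln(\psi L)$, where $\psi=\psi_s(c\epsilon)$. Since $\psi\le1/(c\epsilon)$, we have $\ln(\psi L)=O(L)$. Now apply Theorem 4(1), noting that $\lfloor\ln s/\ln\beta\rfloor=t$.

(2) Choose $s\in(\beta',\beta^t)$ and take the class of Theorem 4(2). Theorem 1 gives
$$\Lambda_{\alpha'}\big((s-\beta')r\big)\ge\psi_s(r)/8\ge c\,q^{1+dt}.$$
The claim follows because $r\ge q^{-1-dt}$ and $\Lambda_{\alpha'}$ is nonincreasing. $\square$

**Proof of Theorem 6.** For the upper bound, fix $k$ and let $r=2\nu^*+\epsilon_k$. Choose the integer $t$ with $0.8^{t+1}\le\epsilon_k/(256r)<0.8^t$. Then $t=O(\log(2+\nu^*/\epsilon))$ and $0.8^tr\ge\epsilon/128$. Lemma 5 with $s=0.7$ and $\lambda=0.05$, followed by Theorem 1 with $\alpha=2$, gives
$$\frac{\phi(r,\epsilon_k/256)}{r}\le\big(36000\,\psi_{0.7}(\epsilon/128)\big)^{1+dt}\le\big(288000\,\Lambda_2(\epsilon/3840)\big)^{1+dt}.$$
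The $k$th term of (1) is at most $(r/\epsilon_k)^2\le(1+\nu^*/\epsilon)^2$ times the left side. This proves the upper bound.

For the example, take $\omega=1/2$, $\gamma=2^{-t}/12$ and $q=2^{5t}$. Then $n=O(8^t)$ and $2dn/\gamma=O(d16^t)$. For large $t$, Lemma 6 therefore gives a proper $(1+10\gamma,0)$-learner that uses at most $M=2^{15t}$ labels.

Let $D$ assign the label $+1$ with probability $r/2$ at every point, and let $\epsilon=2^{-t}r$. Then $h^*=h_\emptyset$ and $\nu^*(D)=r/2$. At noise rates up to $r/2$, the learner has excess error at most $5\gamma r\le\epsilon$. On the other hand, the term $\epsilon_k=2\epsilon$ of (1) gives
$$T(D,\epsilon)\ge\frac{\Phi(\mathcal H,\epsilon/128)}{2\epsilon}\ge\frac{127}{256}\,q^{1+dt}\ge2^{5dt^2}=M^{(d/45)\log_2M}.\qquad\square$$

**Proof of Proposition 1.** In epoch $k$, the algorithm of [ZC14] has a candidate set $V_k$, an unlabelled sample, and an empirical abstention probability $\phi_k$. It starts with $V_1=\mathcal H$, and $\epsilon_k$ halves in each epoch. By their Lemmas 4, 9 and 10(1), the following hold in all epochs with probability $1-\delta$.

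- (a) Errors and pairwise distances of members of $V_k$ on the sample are within $\epsilon_k/64$ of their true values.
- (b) A member of $V_k$ survives if its excess error under the query distribution is at most $\epsilon_k/(16\phi_k)$. An epoch with $\phi_k=0$ removes nothing.
- (c) Any two members of $V_k$ disagree on at most $\epsilon_k/32$ of the sample mass on which the predictor does not abstain.

Their stopping rule requires a deviation term to be at most $\epsilon_k/(48\phi_k)$. This term is at least $8/m$ for every sample size $m\ge d$, the range in which it is a valid bound. Epoch $k$ therefore uses at least $384\phi_k/\epsilon_k$ labels.

Since $r\le1/16$, some epoch $k$ has $\epsilon_k=32r/3$. In each earlier epoch $j$, every hypothesis has true error at most $r\le3\epsilon_j/64$. By (a), its sample error is at most $\epsilon_j/16$, so its error under the query distribution is at most $\epsilon_j/(16\phi_j)$. By (b), $V_k=\mathcal H$.

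Now take the $q^{1+d}/2$ pairs from the proof of Lemma 6(1). Their disagreement sets are disjoint, and each has mass $r=6\epsilon_k/64$. By (a) and (c), the predictor abstains on sample mass at least $3\epsilon_k/64$ of each set. Hence $\phi_k\ge3q^{1+d}\epsilon_k/128$, and this epoch uses at least $9q^{1+d}$ labels. $\square$
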